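\documentclass{ifacconf}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\renewcommand\phi{\varphi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Exact Synchronization Threshold and Chromatic Law for the Near-Critical Delay Margin in Networks of Neural Mass Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of identical stable single-input single-output linear systems on strongly connected graphs are studied. The diffusive couplings pass through heterogeneous increasing functions, all bounded or all linear. Every directed link has its own bounded delay, which may vary arbitrarily fast. The exact gain $\beta_*$ above which delays can destroy synchronization is found. If the impulse response of a node changes sign and has a nonoscillating tail with decay rate $a$, the delay margin at the gain $\beta_*(1+\eps)$ is shown to be $(\kappa+o(1))a^{-1}\ln(1/\eps)$ as $\eps\downarrow0$. The coefficient $\kappa$ depends only on the unweighted graph. Its ceiling is the least $n$ for which $\binom{n}{\lfloor n/2\rfloor}$ reaches the chromatic number. For perfect graphs and for three-colorable graphs, $\kappa$ equals this integer and the margin is determined up to a bounded term. For neural mass model populations, the known bound on the delays is removed, and the known bound on the gain is replaced by one that is necessary and sufficient for synchronization under all bounded delays.
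\end{abstract}

\end{frontmatter}

\section{Introduction}

Whether coupled systems come to behave identically is a basic question about networks in physics, biology and engineering \citep{ARE08}. In neural networks the answer depends on the coupling strength, on the graph and on the time that signals take to travel. These times differ from link to link and are seldom known, so conditions that hold for all delays below a given bound are of particular interest. The largest admissible bound is called the delay margin.

For delays with unrestricted rate of change, lower bounds on the margin come from the circle criterion \citep{CHU95,BRY19} and from input--output methods \citep{KAO07,BON20,TAL26}. Exact conditions are available for positive systems \citep{BRI18}, and for networks of integrators with constant delays or with one common varying delay \citep{BLI08}. Linear agents with heterogeneous constant delays are treated by \cite{MUN10}. Nonlinear diffusive couplings are studied, for instance, by \cite{PLO21} and \cite{SU26}.

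The closest work is \cite{PLO22}. It states a frequency condition for linear systems with nonlinear delayed couplings (Theorem~2 there) and applies it to the neural mass model (NMM) on an undirected graph. The resulting Theorem~3 of that paper, later used for sampled couplings \citep{PLO23}, asserts synchronization if
\begin{equation}\label{old}
\beta g_{\max}\lambda_{\max}<2,\qquad T<\frac{4}{\alpha\beta g_{\max}\lambda_{\max}}.
\end{equation}
Here $T$ bounds the delays, $\lambda_{\max}$ is the largest Laplace eigenvalue, and $\alpha$, $\beta$, $g_{\max}$ are model parameters.

The present paper replaces such sufficient conditions by sharp ones, for stable nodes with one input and one output and for increasing coupling functions that are bounded or linear. First, the critical gain $\beta_*$ for synchronization under all bounded delays is found for each network. For the NMM it follows that the second inequality in \eqref{old} can be dropped. In the first one, $2$ can be raised to the best possible constant $\ee N/(N-1)$, where $N$ is the number of nodes. The main result is the asymptotics of the delay margin as the gain decreases to $\beta_*$. It holds when the impulse response changes sign and has a nonoscillating tail, as in the NMM. The leading coefficient is governed by the chromatic number of the graph and is not determined by the Laplace spectrum.

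The proof of synchronization below $\beta_*$ is a small-gain argument in the spirit of \cite{ANG03,ENC06,DAS07}. The use of worst-case inputs to prove a converse comes from $\ell_1$ robust control \citep{KHA91}, and the coloring argument adapts that of \cite{POL81}. The new step is to show that near $\beta_*$ a desynchronized motion has to follow a combinatorial schedule, and that delays can realize an optimal schedule.

Section~\ref{sec:prel} describes the network and the schedules. Section~\ref{sec:main} derives the threshold and the margin, in general and for the NMM. Section~\ref{sec:ex} gives examples, one of which shows that Theorem~2 of \cite{PLO22} fails for link-dependent delays. Section~\ref{sec:concl} sums up.

{\bf Notation.} For vectors, $|\cdot|$ is the maximum norm, inequalities are componentwise and $\mathbf 1$ consists of ones; $\rho$ is the spectral radius; $j^2=-1$; $[s]_+=\max\{s,0\}$; signs $\nu\in\{+,-\}$ are identified with $\pm1$.

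\section{Preliminaries}\label{sec:prel}

\subsection{Synchronization and Delay Margin}

Consider $N\ge2$ systems with scalar inputs $u_i$, scalar outputs $y_i$ and gain $\beta>0$:
\begin{equation}\label{net}
\begin{gathered}
\dot x_i=Ax_i+\beta Bu_i,\quad y_i=C\trn x_i,\quad u_i=\phi_i(\sigma_i),\\
\sigma_i(t)=\sum_{k=1}^N\gamma_{ik}\big[y_i(t-\tau_{ik}(t))-y_k(t-\tau_{ik}(t))\big].
\end{gathered}
\end{equation}
Let $h(t)=C\trn\ee^{At}B$ be the impulse response, and put $h_\pm=\int_0^\infty[\pm h(t)]_+dt$. The standing assumptions are:
\begin{itemize}
\item[(A1)] $A$ is Hurwitz and $h\not\equiv0$.
\item[(A2)] $\gamma_{ik}\ge0$, $\gamma_{ii}=0$, and the directed graph of the positive weights is strongly connected.
\item[(A3)] Each $\phi_i$ has a continuous, positive and bounded derivative, and $\phi_i(0)=0$. The functions $\phi_i$ are either all bounded or all linear.
\end{itemize}
Couplings that are all decreasing reduce to (A3) by changing the sign of $B$. The asymptotics of the margin needs one more assumption:
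\begin{itemize}
\item[(A4)] $h$ takes both signs, and $h(t)\sim h_0t^m\ee^{-at}$ as $t\to\infty$, where $h_0\ne0$, $m\ge0$, $a>0$.
\end{itemize}

The network is called \emph{$T$-synchronized} if $x_i(t)-x_k(t)\to0$ for all $i,k$, all measurable delays with values in $[0,T]$ and all continuous initial functions. As in \cite{PLO22}, the delays $\tau_{ik}$ and $\tau_{ki}$ need not be equal. By (A1), synchronization is equivalent to $x_i(t)\to0$ for all $i$. The \emph{delay margin} $T_*(\beta)$ is the supremum of those $T$ for which the network is $T$-synchronized, and is zero if there are none.

Put $d_i=\sum_k\gamma_{ik}$. The Laplace matrix is $L=\diag\{d_i\}-[\gamma_{ik}]$, and the signless Laplace matrix is $Q=\diag\{d_i\}+[\gamma_{ik}]$.

\subsection{Schedules on a Graph}

Let $\mathcal G$ be the undirected graph in which $i$ and $k$ are adjacent when $\gamma_{ik}+\gamma_{ki}>0$. An \emph{arc} is an ordered pair of adjacent nodes, so each edge gives two arcs.

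A \emph{schedule} of length $J\le\infty$ with gap $c$ assigns to every arc $J$ service times $z_1<z_2<\cdots$ such that $z_{l+1}-z_l\le c$ and $0\le z_1\le Nc$. (The last condition is a convenient normalization.) A service time of the arc $(i,k)$ counts as a time of sign $+$ for the node $i$ and of sign $-$ for the node $k$. The following rule must hold:
\begin{quote}
Any two times of one node either coincide and have the same sign, or are at distance at least $1$.
\end{quote}
Define $\kappa=\kappa(\mathcal G)$ as the infimum of the gaps of infinite schedules.

Let $\chi$ be the chromatic number of $\mathcal G$, let $\chi_0$ be the size of its largest clique, and put
$$
S(q)=\min\Big\{n:\binom{n}{\lfloor n/2\rfloor}\ge q\Big\}.
$$
Call $\mathcal G$ \emph{tight} if $\chi\le3$ or $S(\chi_0)=S(\chi)$. In particular, all perfect graphs are tight.

Two classical facts will be used. The subsets of an $n$-element set can be partitioned into $\binom{n}{\lfloor n/2\rfloor}$ chains \citep{BRU51}. If finite sets $X_i,Y_i$ satisfy $X_i\cap Y_k=\emptyset$ exactly when $i=k$, then $\sum_i\binom{|X_i|+|Y_i|}{|X_i|}^{-1}\le1$ \citep{BOL65}.

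\begin{lem}\label{lem:sched}
(a) The infimum $\kappa$ is attained, and $\lceil\kappa\rceil=S(\chi)$.

(b) For every $c<\kappa$ there is a finite $J$ such that no schedule of length $J$ has gap $c$.

(c) If $\mathcal G$ is tight, then $\kappa=S(\chi)$, and one $J$ works in (b) for all $c<\kappa$.
\end{lem}

\begin{pf}
Let $n=S(\chi)$. Color the nodes properly by $\lfloor n/2\rfloor$-element sets $Z_i\subset\{0,\dots,n-1\}$. Serve the arc $(i,k)$ at the times $l,l+n,l+2n,\dots$ for some $l\in Z_i\setminus Z_k$. This is a schedule, so $\kappa\le S(\chi)$.

Take a sequence of schedules whose gaps tend to $c$ and whose lengths are infinite or tend to infinity. The $l$th times of each arc are bounded, so a subsequence converges termwise. The rule is a closed condition, and consecutive times of an arc stay at least $1$ apart. The limit is therefore an infinite schedule with gap $c$. This proves (b) and shows that $\kappa$ is attained.

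Now take an infinite schedule with gap $\kappa$, and let $n=\lceil\kappa\rceil$. Every arc is served in $[N\kappa,N\kappa+n)$. Cut this interval into $n$ half-open unit slots. A node has at most one time in each slot. Let $Z_i$ be the set of slots in which $i$ has a time of sign $+$. A slot in which $(i,k)$ is served belongs to $Z_i\setminus Z_k$, so adjacent nodes have incomparable sets. Coloring $i$ by the chain containing $Z_i$ gives $\chi\le\binom{n}{\lfloor n/2\rfloor}$. This proves (a).

For (c), suppose that a schedule of length $J=NS(\chi)+2$ has gap $c<S(\chi)$, and let $n=\lfloor c\rfloor<S(\chi)$. Each arc has a last service time not exceeding $Nc$, and also a later one. Collect these last times in $X_i$ for the arcs leaving $i$, and in $Y_i$ for the arcs entering $i$. The sets $X_i,Y_i$ are nonempty and disjoint, and $X_i\cap Y_k\ne\emptyset$ for adjacent $i,k$.

Let $z=\min(X_i\cup Y_i)$, and let $z'>Nc$ be the next service time of an arc that contributed $z$. The points of $X_i\cup Y_i\cup\{z'\}$ lie in $[z,z+c]$ and are at least $1$ apart. Hence $2\le|X_i|+|Y_i|\le n$. The inequality of Bollob\'as, applied to a largest clique, gives $S(\chi_0)\le n<S(\chi)$. Since $\mathcal G$ is tight, this forces $\chi=3$ and $n=2$. But then all the sets are singletons, with $X_i=Y_k$ and $Y_i=X_k$ for adjacent nodes. Coloring $i$ according to whether $X_i$ precedes $Y_i$ gives $\chi=2$, a contradiction.
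\end{pf}

\subsection{Neural Mass Model}

The NMM goes back to \cite{JAN95}. In the network studied by \cite{PLO22}, the post-synaptic potential $w_i$ of a population obeys
\begin{equation}\label{nmm}
\begin{gathered}
\ddot w_i+2\alpha\dot w_i+\alpha^2w_i=\alpha\beta\phi_i(\sigma_i),\quad y_i=\dot w_i,\\
\phi_i(\sigma)=\frac{g_i}{1+\ee^{k_{0i}-\sigma}}-\frac{g_i}{1+\ee^{k_{0i}}},
\end{gathered}
\end{equation}
where $\sigma_i$ is given by \eqref{net}, $\alpha,\beta,g_i>0$ and $k_{0i}\in\mathbb R$. Write $g_{\max}=\max_ig_i$. The impulse response $h(t)=\alpha(1-\alpha t)\ee^{-\alpha t}$ is the derivative of $\alpha t\ee^{-\alpha t}$. Thus (A1), (A3) and (A4) hold, with
\begin{equation}\label{hnmm}
h_+=h_-=1/\ee,\qquad a=\alpha,\qquad m=1.
\end{equation}

\section{Main Result}\label{sec:main}

Each subsection gives a proof and ends with the theorem that it establishes.

\subsection{Synchronization Threshold. General Case}\label{sec:thr}

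Let a vector $r=(r_i^\nu)\ge0$ with $2N$ components describe the bounds $-r_i^-\le y_i\le r_i^+$. With $\phi_i^\nu(s)=\nu\phi_i(\nu s)$, define
\begin{equation}\label{F}
\begin{aligned}
U_i^\nu(r)&=\phi_i^\nu\Big(\sum_k\gamma_{ik}(r_i^\nu+r_k^{-\nu})\Big),\\
F_i^\nu(r)&=h_+U_i^\nu(r)+h_-U_i^{-\nu}(r),
\end{aligned}
\end{equation}
\begin{equation}\label{crit}
\beta_*=\inf\{\beta>0:\ r\le\beta F(r)\text{ for some }r\ge0,\ r\ne0\}.
\end{equation}
The map $F$ is monotone and Lipschitz, $F(0)=0$ and $F(\mathbf1)>0$. Hence $0<\beta_*<\infty$. Let $G$ be the matrix of $F$ in the case $\phi_i(s)=s$. The vectors $F(r)$ and $Gr$ have the same support. If $h_->0$, the component $(i,\nu)$ of $Gr$ depends on $(i,-\nu)$, and on $(k,\nu)$ whenever $\gamma_{ik}>0$. In that case $G$ is irreducible.

Suppose that
\begin{equation}\label{conv}
y_i(t)=\beta\int_0^\infty h(s)u_i(t-s)\,ds,
\end{equation}
and put $v_i^\nu(t)=U_i^\nu(r)-\nu u_i(t)$. Then $v_i^++v_i^-=U_i^++U_i^-$. Splitting the integral according to the sign of $h$ gives
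\begin{equation}\label{id}
\beta F_i^\nu(r)-\nu y_i(t)=\beta\int_0^\infty|h(s)|\,v_i^{\nu\sgn h(s)}(t-s)\,ds.
\end{equation}

\begin{lem}\label{lem:lim}
If the network is not $T$-synchronized, there are a bounded continuous $y\not\equiv0$ and a bounded measurable $u$ on $(-\infty,0]$ that satisfy \eqref{conv} and, for all $i,\nu$ and almost all $t$,
\begin{equation}\label{incl}
\nu u_i(t)\le\phi_i^\nu\Big(\sum_k\gamma_{ik}\max_{[t-T,t]}[\nu(y_i-y_k)]_+\Big).
\end{equation}
\end{lem}

\begin{pf}
Take a solution that does not synchronize. It satisfies \eqref{incl} for $t\ge0$, and $y\not\to0$ by (A1). If $y$ is bounded, choose $t_l\to\infty$ with $\inf_l|y(t_l)|>0$ and put $M_l=1$. Otherwise the $\phi_i$ are linear, and one can choose $t_l\to\infty$ with $M_l=|y(t_l)|=\max_{[-T,t_l]}|y|\to\infty$.

The functions $x(t_l+\cdot)/M_l$ and $u(t_l+\cdot)/M_l$ are uniformly bounded on $[-t_l,0]$. The rescaled outputs are thus uniformly Lipschitz, and \eqref{incl} is preserved by the rescaling. Extend the inputs by zero. Along a subsequence the outputs converge locally uniformly, and the inputs converge weakly$^*$ in $L_\infty$. The limit has $y(0)\ne0$. It satisfies \eqref{conv}, because $h\in L_1$ and the free response decays. It satisfies \eqref{incl}, because the right-hand sides converge locally uniformly.
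\end{pf}

\emph{Gains below $\beta_*$.} For the pair from Lemma~\ref{lem:lim}, put
\begin{equation}\label{r}
r_i^\nu=\sup_{t\le0}\,[\nu y_i(t)]_+.
\end{equation}
Then $r\ne0$, and $v_i^\nu\ge0$ by \eqref{incl}. Now \eqref{id} gives $r\le\beta F(r)$, so $\beta\ge\beta_*$. Therefore, for $\beta<\beta_*$ the network is $T$-synchronized for every $T$.

\emph{Gains above $\beta_*$: choice of the bounds.} Let $\beta>\beta_*$ and $\beta_1=(\beta+\beta_*)/2$. Choose a nonzero $r\ge0$ with $r\le\beta_1F(r)$. Replacing $r$ by $\beta_1F(r)$ preserves this inequality; repeat this until the support stops growing. If $h_->0$, then $r>0$ by irreducibility.

If $h_-=0$, then $r_k^{-\nu}>0$ and $\gamma_{ik}>0$ imply $r_i^\nu>0$. By (A2), either $r>0$, or each node has exactly one positive component $r_i^{\nu_i}$, with opposite signs at adjacent nodes. Consider the latter case. For linear $\phi_i$, add to $r$ the vector $(r_i^{-\nu})$ to make it positive. For bounded $\phi_i$, the iterates of $\beta F$ increase to a fixed point with the same support. This fixed point gives an equilibrium of \eqref{net} with $y_i=\nu_ir_i^{\nu_i}$, which is not synchronized. It remains to treat the case $r>0$.

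\emph{A reference motion.} Choose $P_1>0$ such that, for all $i,\nu$,
\begin{equation}\label{tail}
\beta(U_i^++U_i^-)\int_{P_1}^\infty|h(s)|\,ds<(\beta-\beta_1)F_i^\nu(r).
\end{equation}
Multiply an infinite schedule with gap $\kappa$ by $P_1$, and shift it so that all first service times are negative. Then every arc is served in each window $[t-\kappa P_1,t]$ with $t\ge0$. Before each time $z$ of sign $\nu$ of the node $i$, prescribe
$$
\bar u_i(z-s)=\nu'U_i^{\nu'},\quad\nu'=\nu\sgn h(s),\quad 0<s<P_1.
$$
These intervals do not overlap. At all other times put $\bar u_i=U_i^+$. Let $\bar x_i$, $\bar y_i$ be the bounded response to $\bar u_i$ on the real line. At $t=z$ the integrand in \eqref{id} vanishes for $s<P_1$. By \eqref{tail}, there is $\xi>0$ such that $\nu\bar y_i(z)\ge r_i^\nu+\xi$ at all these times.

\emph{Realization by delays.} Put $T=\kappa P_1+2$ and use $\bar x$ as the initial function. Since $h$ is analytic, there is a grid $0=t_0<t_1<\cdots\to\infty$, with steps at most $1$, such that $\bar u$ is constant inside each step. Continuous delays are built by induction so that
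\begin{equation}\label{err}
\beta\sup|h|\int_0^{t_l}|u-\bar u|\,dt\le(1-2^{-l})\xi.
\end{equation}
If this holds at $t_l$, then $|y-\bar y|<\xi$ up to $t_l$. For $\gamma_{ik}>0$, both arcs $(i,k)$ and $(k,i)$ are served in $[t_l-\kappa P_1,t_l]$. In this window $y_i-y_k$ therefore takes every value between $-(r_i^-+r_k^+)$ and $r_i^++r_k^-$. If $\bar u_i=\nu U_i^\nu$ on the next step, choose $s_{ik}$ in the window with
$$
y_i(s_{ik})-y_k(s_{ik})=\nu(r_i^\nu+r_k^{-\nu}).
$$
On a short initial part of the step, move $t-\tau_{ik}(t)$ linearly from its previous value (zero if $l=0$) to $s_{ik}$. Keep it there for the rest of the step. Then $0\le\tau_{ik}\le T$, and $u=\bar u$ after the short part. On the short part, $u$ is bounded in terms of the solution up to $t_l$. So \eqref{err} holds at $t_{l+1}$ if this part is short enough.

The solution obtained has $y_i-y_k>r_i^++r_k^-$ at every positive service time of $(i,k)$. It does not synchronize, and hence
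\begin{equation}\label{upper}
T_*(\beta)\le\kappa P_1+2.
\end{equation}
This proves the first result.

\begin{thm}\label{th:thr}
Let (A1)--(A3) hold, and let $\beta_*$ be given by \eqref{crit}. If $\beta<\beta_*$, the network \eqref{net} is $T$-synchronized for every $T$. If $\beta>\beta_*$, there are bounded continuous delays for which some solution does not synchronize.
\end{thm}

All proofs of synchronization in this paper use the coupling only through \eqref{incl}. They therefore apply to any coupling function, even a time-varying or nonmonotone one, whose graph lies between zero and $\phi_i$. The choice $\phi_i(s)=\mu_is$ covers the whole sector $[0,\mu_i]$. In this case, adding the components $r_i^+$ and $r_i^-$ and using the Perron--Frobenius theorem gives $1/\beta_*=(h_++h_-)\rho(\diag\{\mu_i\}Q)$.

\subsection{Delay Margin. General Case}\label{sec:margin}

Now assume (A4) as well. Let $\beta=\beta_*(1+\eps)$ with small $\eps\ge0$. For small $\eta>0$ put
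\begin{equation}\label{P}
P(\eta)=\frac1a\Big(\ln\frac1\eta+m\ln\ln\frac1\eta\Big).
\end{equation}
The letter $K$ denotes positive constants that depend only on $h$, the $\phi_i$ and the weights. Neither these constants nor the meaning of ``small'' depends on $T$ or on the solution.

\emph{Upper bound.} Since $F_i^\nu\ge\min\{h_+,h_-\}(U_i^++U_i^-)$, for $0<\eps<1$ the inequality \eqref{tail} follows from
$$
\int_{P_1}^\infty|h(s)|\,ds\le\frac\eps4\min\{h_+,h_-\}.
$$
By (A4) this holds with $P_1=P(\eps)+K$. So \eqref{upper} gives
\begin{equation}\label{up2}
T_*(\beta)\le\kappa P(\eps)+K.
\end{equation}

For the lower bound, suppose that the network is not $T$-synchronized. Take $y,u$ from Lemma~\ref{lem:lim} and $r$ from \eqref{r}. A schedule will be extracted from the times at which the outputs are almost extreme.

\emph{Step 1: $r$ is almost a fixed point.} Let $r^{(0)}=r$, $r^{(l+1)}=\beta F(r^{(l)})$ and $\delta=r^{(1)}-r\ge0$. If the $\phi_i$ are bounded, all these vectors lie in a fixed bounded set. Thus, in both cases of (A3), $\phi_i'\ge1/K$ on the range of arguments that occur. It follows that
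$$
r^{(l+1)}\ge K^{-1}Gr^{(l)},\quad r^{(l+2)}-r^{(l+1)}\ge K^{-1}G(r^{(l+1)}-r^{(l)}).
$$
As $h_\pm>0$, the matrix $G$ is irreducible with a positive diagonal. Hence $G^{2N}$ has positive entries. Also $|r^{(2N)}|\le K|r|$, and so
$$
\beta F(r^{(2N)})\ge r^{(2N)}+\frac{|\delta|}{K}\mathbf1\ge\Big(1+\frac{|\delta|}{K|r|}\Big)r^{(2N)}.
$$
By \eqref{crit}, the last factor is at most $1+\eps$. Moreover, $r^{(2N)}\ge K^{-1}|r|\mathbf1$ and $|r^{(2N)}-r|\le K|\delta|$. For small $\eps$ one obtains
\begin{equation}\label{fix}
|\delta|\le K\eps|r|,\qquad r_i^\nu\ge|r|/K,\qquad U_i^\nu\ge|r|/K.
\end{equation}

Let $\eta>0$ be small, with $\eta\ge\eps$. Call $t\le0$ an \emph{$\eta$-peak} of sign $\nu$ of the node $i$ if $\nu y_i(t)\ge r_i^\nu-\eta|r|$. Peaks exist by \eqref{r} and \eqref{fix}. Call $t$ an \emph{$\eta$-event} of the arc $(i,k)$ if it is an $\eta$-peak of sign $+$ of $i$ and of sign $-$ of $k$. By \eqref{id} and \eqref{fix}, at a peak
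\begin{equation}\label{peak}
\int_0^\infty|h(s)|\,v_i^{\nu\sgn h(s)}(t-s)\,ds\le K\eta|r|.
\end{equation}
Fix nondegenerate compact intervals $I_\pm\subset[\theta_0,\theta_1]$, where $\theta_0>0$, such that $\pm h>0$ on $I_\pm$.

\emph{Step 2: peaks of one node are far apart.} For $\theta\ge0$ define
$$
\Omega_\pm(\theta)=\int_{\{s\ge0:\ \pm h(s)h(s+\theta)<0\}}\!\!\min\{|h(s)|,|h(s+\theta)|\}\,ds.
$$
The integrand, extended by zero, is a continuous function of $(h(s),h(s+\theta))$ and is at most $|h(s)|$. So $\Omega_\pm$ are continuous.

The function $\Omega_-$ is positive everywhere, since $h$ eventually has constant sign. Also $\Omega_+(\theta)>0$ for $\theta>0$, as one sees by taking $s$ just before the last sign change of $h$. For large $\theta$, the domain of each integral contains $I_+$ or $I_-$. By (A4),
\begin{equation}\label{Om}
\Omega_\pm(\theta)\ge K^{-1}(1+\theta)^m\ee^{-a\theta},
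\end{equation}
where $\theta\ge0$ for $\Omega_-$ and $\theta\ge\theta_0$ for $\Omega_+$.

Let $t$ and $t-\theta$ be $\eta$-peaks of the node $i$, of signs $\nu$ and $\nu'$. If $\nu\nu'h(s)h(s+\theta)<0$, then at the time $t-\theta-s$ one of the two integrals \eqref{peak} contains $v_i^+$ and the other contains $v_i^-$. Their weights are $|h(s+\theta)|$ and $|h(s)|$, and $v_i^++v_i^-\ge|r|/K$. Adding the integrals gives $\Omega_{\nu\nu'}(\theta)\le K\eta$. Together with \eqref{Om}, this shows that
\begin{equation}\label{sep}
\text{either }\nu=\nu'\text{ and }\theta<\theta_0,\quad\text{or }\theta\ge P(\eta)-K.
\end{equation}

\emph{Step 3: a peak needs recent events.} Let $t$ be an $\eta$-peak of sign $\nu$ of the node $i$, and let $\nu'$ be either sign. Restrict the integral \eqref{peak} to $I_{\nu\nu'}$. This gives $s\in[\theta_0,\theta_1]$ such that $v_i^{\nu'}(t-s)\le K\eta|r|$ and \eqref{incl} holds at $t-s$. Let $M_k$ be the maximum of $[\nu'(y_i-y_k)]_+$ on $[t-s-T,t-s]$. By \eqref{incl} and the lower bound on $\phi_i'$,
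$$
\sum_k\gamma_{ik}\big(r_i^{\nu'}+r_k^{-\nu'}-M_k\big)\le K\eta|r|.
$$
All terms are nonnegative. If $\gamma_{ik}>0$, then $M_k>0$ by \eqref{fix}. A time at which $M_k$ is attained is thus a $K\eta$-peak of sign $\nu'$ of $i$ and of sign $-\nu'$ of $k$. Hence, whenever $\gamma_{ik}>0$, both arcs $(i,k)$ and $(k,i)$ have $K\eta$-events in
\begin{equation}\label{win}
[t-T-\theta_1,\ t-\theta_0].
\end{equation}

\emph{Step 4: the events form a schedule.} Fix a finite $J\ge2$. Let $K_J$ denote constants that may also depend on $J$, and let $\eta$ be small in terms of $J$. Start from an $\eta$-peak $t^*$. By (A2), at most $N$ successive applications of Step~3 give each arc an event in $[t^*-N(T+\theta_1),t^*]$.

An event of $(i,k)$ is a peak of both ends, and one of $\gamma_{ik}$, $\gamma_{ki}$ is positive. Step~3 therefore gives an earlier event of the same arc in the window \eqref{win}. In this way each arc receives $J$ events of accuracy $K_J\eta$, with consecutive distances in $[\theta_0,T+\theta_1]$. By \eqref{sep}, these distances are at least $P(\eta)-K_J$.

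If $\eps=0$, then $\eta$ can be arbitrarily small, which contradicts $T+\theta_1\ge P(\eta)-K_J$. So at $\beta=\beta_*$ the network is $T$-synchronized for every $T$.

If $\eps>0$, take $\eta=\eps$ and replace each event time $t$ by $t^*-t$. Link two of the resulting numbers if they are less than $\theta_0$ apart, and replace each number by the least one in its connected cluster. There are at most $JN^2$ numbers, so each moves by at most $JN^2\theta_0$. By \eqref{sep}, two times of one node now either coincide and have the same sign, or are at least $P(\eps)-K_J$ apart. Consecutive times of an arc keep their order and differ by at most $T+K_J$. Dividing by $P(\eps)-K_J$ gives a schedule of length $J$ with gap
$$
\frac{T+K_J}{P(\eps)-K_J}.
$$

For $c<\kappa$, choose $J$ by Lemma~\ref{lem:sched}(b). This gap must then exceed $c$, so $T_*(\beta)\ge cP(\eps)-O(1)$. For a tight graph, Lemma~\ref{lem:sched}(c) gives the same bound with $c=\kappa$. Together with \eqref{up2}, this proves the main result.

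\begin{thm}\label{th:margin}
Let (A1)--(A4) hold. Then the network \eqref{net} is $T$-synchronized for every $T$ if and only if $\beta\le\beta_*$. If all other data are fixed and $\eps\downarrow0$, then
$$
T_*\big(\beta_*(1+\eps)\big)=\frac{\kappa(\mathcal G)+o(1)}{a}\ln\frac1\eps,
$$
where $S(\chi)-1<\kappa(\mathcal G)\le S(\chi)$. If $\mathcal G$ is tight, in particular if it is perfect or three-colorable, then
$$
T_*\big(\beta_*(1+\eps)\big)=\frac{S(\chi)}{a}\Big(\ln\frac1\eps+m\ln\ln\frac1\eps\Big)+O(1).
$$
The same statements hold if only continuous delays are admitted.
\end{thm}

Thus the nonlinearities and the sizes of the weights affect the threshold, but not the rate at which the margin diverges there.

\subsection{Neural Mass Model Populations}

For the network \eqref{nmm} one has $F_i^+=F_i^-$ by \eqref{hnmm}. Since $r$ may be replaced by $\beta F(r)$ in \eqref{crit}, it suffices to consider $r_i^+=r_i^-=r_i$. The inequality $r\le\beta F(r)$ then becomes
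\begin{equation}\label{rn}
\ee\,r_i\le\beta\,\psi_i\big((Qr)_i\big),\quad i=1,\dots,N,
\end{equation}
where
$$
\psi_i(s)=\phi_i(s)-\phi_i(-s)=\frac{g_i\sinh s}{\cosh s+\cosh k_{0i}}.
$$

For $1\le q\le2$ and $s\ge0$ one has $(1+q)\sinh s\le s(q+\cosh s)$. Indeed, the linear terms agree, and for $l\ge1$ the comparison of the coefficients of $s^{2l+1}$ reduces to $1+q\le2l+1$. So $\psi_i(s)\le\psi_i'(0)s$ if $\cosh k_{0i}\le2$. Suppose that this holds for all $i$, and put
$$
D=\diag\{\psi_i'(0)\}=\diag\Big\{\frac{g_i}{1+\cosh k_{0i}}\Big\}.
$$
A nonzero solution $r\ge0$ of \eqref{rn} then forces $\beta\rho(DQ)\ge\ee$. Conversely, if $\beta\rho(DQ)>\ee$, a small multiple of the positive Perron vector of $DQ$ solves \eqref{rn}. Hence $\beta_*=\ee/\rho(DQ)$.

For arbitrary $k_{0i}$ one has $\psi_i(s)\le g_i\tanh(s/2)\le g_is/2$, and so $\beta_*\ge2\ee/(g_{\max}\rho(Q))$. The row sums of $Q$ give $\rho(Q)\le2\max_id_i$. For symmetric weights, the matrix $\lambda_{\max}(I-\mathbf1\mathbf1\trn/N)-L$ is positive semidefinite, and its diagonal gives $d_i\le\lambda_{\max}(N-1)/N$. These bounds on $\beta_*$, $\rho(Q)$ and $d_i$ are equalities for the complete graph with equal weights, equal $g_i$ and $k_{0i}=0$. Theorem~\ref{th:margin} now takes the following form.

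\begin{thm}\label{th:nmm}
Consider the NMM network \eqref{nmm} with $\alpha,\beta,g_i>0$ under (A2). Let $\beta_*$ be the infimum of those $\beta$ for which \eqref{rn} has a nonzero solution $r\ge0$.
\begin{enumerate}
\item The network synchronizes for all bounded delays if and only if $\beta\le\beta_*$. If $|k_{0i}|\le\ln(2+\sqrt3)$ for all $i$, this condition is $\beta\rho(DQ)\le\ee$.
\item For symmetric weights and arbitrary $k_{0i}$, the network synchronizes for all bounded delays if
$$
\beta g_{\max}\lambda_{\max}\le\frac{\ee N}{N-1}.
$$
For each $N$ the right-hand side is the best possible.
\item For $\beta=\beta_*(1+\eps)$ and $\eps\downarrow0$, one has $\alpha T_*\sim\kappa(\mathcal G)\ln(1/\eps)$. If $\mathcal G$ is tight, then
$$
\alpha T_*=S(\chi)\Big(\ln\frac1\eps+\ln\ln\frac1\eps\Big)+O(1).
$$
\end{enumerate}
\end{thm}

In particular, every network satisfying the first inequality of \eqref{old} synchronizes, whatever the bound on the delays.

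\section{Examples}\label{sec:ex}

\emph{Ten populations.} Let $N=10$, $g_i=1$ and $k_{0i}=0$. Take regular graphs with equal weights, scaled so that $d_i=1$. Table~\ref{tab} compares \eqref{old} with Theorem~\ref{th:nmm}. All four networks have the same threshold, but just above it their margins are asymptotically in the ratio $2:3:4:5$.

\begin{table}[h]
\begin{center}
\caption{Gain bounds and margin coefficients}\label{tab}
\begin{tabular}{lcccc}
Graph & Bound on $\beta$ in \eqref{old} & $\beta_*$ & $\chi$ & $\kappa$\\\hline
Ring & $1$ & $\ee$ & $2$ & $2$\\
Petersen & $1.2$ & $\ee$ & $3$ & $3$\\
$K_{2,2,2,2,2}$ & $1.6$ & $\ee$ & $5$ & $4$\\
Complete & $1.8$ & $\ee$ & $10$ & $5$\\\hline
\end{tabular}
\end{center}
\end{table}

The second simulation in \cite{PLO22} has $\beta g_{\max}\lambda_{\max}\approx1.39$. By Theorem~\ref{th:nmm}, the desynchronization reported there for $T=10$ cannot persist in the equations as stated.

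\emph{The spectrum does not determine the margin.} Join two cells of a Latin square of order $10$ if they share a row, a column or a symbol. All such graphs are strongly regular with parameters $(100,27,10,6)$. With unit weights and the populations above, they have the same Laplace spectrum and the same $\beta_*$. A proper coloring with $10$ colors is a partition of the square into transversals. Some squares admit one \citep{BOS60}; for them $\chi=\chi_0=10$ and $\kappa=5$. The addition table modulo $10$ has no transversal, since summing over one would give $45+45\equiv45\pmod{10}$. For this square $\chi\ge11$, and $\kappa>5$ by Lemma~\ref{lem:sched}(a).

\emph{The circle criterion and link-dependent delays.} The proof of Theorem~2 in \cite{PLO22} treats $\sigma_i$ as a delayed copy of $(Ly)_i$. This requires $\tau_{ik}$ to be independent of $k$, and otherwise the conclusion can fail.

Take a ring with unit weights, nodes with transfer function $H(p)=p/(p^2+\zeta p+1)$, where $\zeta>0$, and couplings $\phi_i(\sigma)=-\sigma$. Let $T=0.1$. With both sector bounds equal to $-1$ and with the multiplier $I/8$, the frequency condition of that theorem reads
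$$
|1+\lambda H(j\omega)|^2>2T^2\omega^2\lambda^2|H(j\omega)|^2
$$
for all Laplace eigenvalues $\lambda\in[0,4]$ and all $\omega\in[0,\infty]$. It holds, because $\lambda\omega^2/|1-\omega^2+j(\zeta+\lambda)\omega|$ is at most $2$ for $\omega\le2$ and at most $16/3$ for $\omega\ge2$. The polynomials $p^2+(\zeta+\lambda)p+1$ are Hurwitz, so all hypotheses of that theorem are met for every $N\ge3$ and $\zeta>0$.

Now put $\tau_{i,i+1}=T$ and $\tau_{i,i-1}=0$. A wave $y_l=\ee^{pt+j\theta l}$ with $\theta=2\pi/N$ is a solution if
$$
p^2+\zeta p+1+p\big[(1-\ee^{j\theta})\ee^{-pT}+1-\ee^{-j\theta}\big]=0.
$$
At $\zeta=\theta=0$ the root $p=j$ is simple, and $\Real(dp/d\theta)=\frac12\sin T>0$. For large $N$, and then small $\zeta>0$, the wave grows and the network does not synchronize. The NMM conclusion \eqref{old} is nevertheless correct, by Theorem~\ref{th:nmm}.

\section{Conclusion}\label{sec:concl}

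The critical gain for synchronization under arbitrary bounded link delays has been found for strongly connected networks of stable single-channel nodes with increasing couplings, bounded or linear. When the impulse response changes sign and has a nonoscillating tail, the delay margin diverges logarithmically at this gain. The chromatic number fixes the coefficient to within less than one on every graph, and fixes it exactly on tight graphs. For NMM populations this removes the earlier delay restriction and gives the exact range of gains for which all bounded delays are tolerated.

The formulas for the margin are asymptotic and concern a fixed network. Unstable or multichannel nodes, the margin for oscillating impulse responses, and the exact value of $\kappa$ for graphs that are not tight are not settled here.

\end{document}
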